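# Dual Gap Functions, Direct Regularization and Sharp Error Bounds for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone variational inequality can be regularized directly, by perturbing the mapping, or through its dual gap function. For coercive problems, Charitha, Dutta and Luke showed that the second strategy has error $O(\varepsilon^{1/(\gamma-1)})$ when the solution set is weakly sharp of order $\gamma>1$. For the first they needed a stronger hypothesis. We determine the worst-case error of the direct strategy, as $\varepsilon\to0$, under weak sharpness alone. The setting is a continuous monotone problem in $\mathbb R^n$ with a nonempty bounded solution set and a finite convex regularizer. If the solution is unique, the error is of order $\varepsilon$ for $\gamma<2$, $\varepsilon\log(1/\varepsilon)$ for $\gamma=2$, and $\varepsilon^{1/(\gamma-1)}$ for $\gamma>2$. In general it is of order $\varepsilon^{1/\gamma}$, and we find the sharp transition between the two regimes. The upper bounds come from an estimate that needs no sharpness. For a unique solution on a compact set, it says that the worst-case errors of the two strategies obey Marchaud's inequality for first and second moduli of smoothness. Planar examples attain this inequality up to a constant.

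## 1. Introduction

Let $\Omega\subset\mathbb R^n$ and $F:\Omega\to\mathbb R^n$. The variational inequality for these data is the problem

$$\text{find }\bar x\in\Omega\text{ with }\langle F(\bar x),y-\bar x\rangle\ge0\quad\forall y\in\Omega.\tag{VI}$$

We write $S_0$ for its solution set and $d(x)$ for the Euclidean distance from $x$ to $S_0$. The following is assumed throughout.

> **Assumption 1.**
> (i) $\Omega$ is nonempty, closed and convex.
> (ii) $F$ is continuous and monotone.
> (iii) $S_0$ is nonempty and bounded.

Given (i) and (ii), part (iii) holds if $\Omega$ is compact or $F$ is coercive. The dual gap function

$$G(x)=\sup_{y\in\Omega}\langle F(y),x-y\rangle$$

is convex and lower semicontinuous. On $\Omega$ it is nonnegative and vanishes exactly on $S_0$ [7, Theorem 2.3.5].

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and let $\varepsilon>0$. Charitha, Dutta and Luke [4] studied two regularizations of (VI):

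$$\text{minimize }G(x)+\varepsilon\varphi(x)\text{ over }x\in\Omega,\tag{P$_\varepsilon$}$$

$$\text{find }x\in\Omega\text{ with }0\in F(x)+\varepsilon\,\partial\varphi(x)+N_\Omega(x).\tag{GVI$_\varepsilon$}$$

Here $N_\Omega$ is the normal cone. We call the second problem the *direct* regularization and denote its solution set by $S_\varepsilon$.

Extending a notion of Marcotte and Zhu [12], they call $S_0$ *weakly sharp of order* $\gamma>1$ if, for some $\alpha>0$,

$$G(x)\ge\alpha\,d(x)^\gamma\quad\forall x\in\Omega.\tag{1}$$

For coercive $F$, condition (1) puts the solutions of (P$_\varepsilon$) within $O(\varepsilon^{1/(\gamma-1)})$ of $S_0$ [4, Section 3]. This is the rate found by Friedlander and Tseng [9] for convex programs. To get the same rate for the direct regularization, [4, Section 4.3] replaces (1) by the stronger condition

$$\langle F(P_{S_0}x),\,x-P_{S_0}x\rangle\ge\alpha\,d(x)^\gamma\quad\forall x\in\Omega,\tag{2}$$

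where $P_{S_0}$ is the projection onto $S_0$. Recent work on hierarchical variational inequalities also uses conditions of type (2); see [15] and [6, Definition 2.2]. These are restrictive, since (2) fails whenever $F$ vanishes on $S_0\ne\Omega$.

Under (1) alone, the only bound we know of is $O(\varepsilon^{1/\gamma})$ for compact $\Omega$. It follows from the standard fact that $G(x)$ is at most $\operatorname{diam}\Omega$ times the distance from $0$ to $F(x)+N_\Omega(x)$.

We determine what (1) implies for the direct regularization. The errors as $\varepsilon\to0$ are as follows. Every entry in the last two rows is attained by a Lipschitz mapping on a compact set with a fixed quadratic regularizer.

| | $1<\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|
| regularizing $G$ [4] | $\varepsilon^{1/(\gamma-1)}$ | $\varepsilon$ | $\varepsilon^{1/(\gamma-1)}$ |
| regularizing $F$, unique solution | $\varepsilon$ | $\varepsilon\log(1/\varepsilon)$ | $\varepsilon^{1/(\gamma-1)}$ |
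| regularizing $F$, in general | $\varepsilon^{1/\gamma}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/\gamma}$ |

Thus, for uniquely solvable problems, the rate of [4] survives the weakening of (2) to (1) exactly when $\gamma>2$. For general problems it survives for no $\gamma$. The middle row also holds when the regularized solutions converge to a relative interior point of $S_0$. Corollary 9 interpolates between the last two rows, and Theorem 15 shows that the interpolation is sharp.

These rates come from a comparison of the two strategies that needs no growth condition. Let $e_G(\varepsilon)$ and $e_F(\varepsilon)$ be the suprema of $d(x)$ over all convex 1-Lipschitz $\varphi$ and all solutions $x$ of (P$_\varepsilon$) and (GVI$_\varepsilon$), respectively. If $\Omega$ is compact and the solution is unique, we prove that

$$\tfrac12\,e_G(t/2)\ \le\ e_F(t)\ \le\ 39\,t\int_t^\infty\frac{e_G(s)}{s^2}\,ds\qquad\forall t>0.\tag{3}$$

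Theorem 13 shows that the upper bound is attained up to a constant, however fast or slowly $e_G$ tends to zero.

The upper bound in (3) has the form of Marchaud's inequality ([11]; see [5, Chapter 2]), and our dyadic summation is borrowed from its proof. Our other main tool is the Fitzpatrick function [8], whose connection with gap functions was developed by Borwein and Dutta [3]. Our example for $\gamma=2$ uses the planar field $iv\log|v|$. This is the familiar example of bounded strain with unbounded rotation, a phenomenon studied by John [10]. For a convex function, quadratic growth is equivalent to metric subregularity of the subdifferential [1]. The example shows that the analogous statement for $G$ and $F+N_\Omega$ is false, even at a unique interior solution.

Section 2 constructs multipliers for (P$_\varepsilon$) with a linear regularizer and estimates their size. Section 3 identifies the error of dual gap regularization. Section 4 proves the error bounds for direct regularization, and Section 5 gives the matching examples.

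## 2. Solution Sets under Perturbation

### 2.1 Basic Facts and Notation

Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. After a translation we may assume that $0\in S_0$. Let $L$ be the linear span of $S_0$ and $Q$ the orthogonal projector onto $L^\perp$. Then

$$|Qx|\le d(x)\quad\forall x\in\mathbb R^n.\tag{4}$$

The mapping $T=F+N_\Omega$ is maximal monotone [14, Example 12.48], and $S_0=T^{-1}(0)$. If a maximal monotone mapping has a nonempty bounded value at a point, then that point is interior to its domain and the mapping is locally bounded there [14, Chapter 12]. Applying this to $T^{-1}$, we fix $t_0,D>0$ such that

$$T^{-1}(u)\neq\emptyset\ \text{ for }|u|\le t_0,\qquad \operatorname{diam}T^{-1}(t_0\mathbb B)\le D.\tag{5}$$

In particular $T^{-1}(t_0\mathbb B)\subset D\mathbb B$. If $\Omega$ is compact and $D\ge\operatorname{diam}\Omega$, then every $t_0$ is admissible.

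Subgradients of a 1-Lipschitz function lie in $\mathbb B$, and linear regularizers are allowed in the definition of $e_F$. Hence

$$e_F(t)=\sup\{d(x)\mid u\in T(x),\ |u|\le t\}.$$

The Fitzpatrick function of $T$ is

$$\Phi(x,u)=\sup_{y\in\Omega}\{\langle F(y),x-y\rangle+\langle u,y\rangle\}\quad(x\in\Omega),$$

with $\Phi(x,u)=+\infty$ for $x\notin\Omega$. It is jointly convex, and

$$\Phi(x,0)=G(x)\ \text{ for }x\in\Omega,\qquad\Phi(x,u)=\langle u,x\rangle\ \text{ for }u\in T(x).\tag{6}$$

The second identity holds because $u\in T(x)$ gives $\langle F(y),x-y\rangle\le\langle F(x),x-y\rangle\le\langle u,x-y\rangle$ for all $y\in\Omega$, with equality at $y=x$.

**Definition 2 (gap modulus and depth).** The *gap modulus* of (VI) is

$$\omega(t)=\sup_{x\in\Omega}\{d(x)-G(x)/t\}\in[0,+\infty],\qquad t>0.$$

The *depth* $r(x)$ is the distance from $P_{S_0}x$ to the relative boundary of $S_0$. If $S_0$ is a singleton, then $r(x)=+\infty$.

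The function $\omega$ is nondecreasing, and

$$d(x)\le\frac{G(x)}{s}+\omega(s)\qquad\forall x\in\Omega,\ s>0.\tag{7}$$

**Lemma 3.**

(i) For $0<t\le t_0$ we have $\omega(t)\le e_F(t)\le D$.

(ii) Let $\Lambda\ge1$ bound the norms of the subgradients of $\varphi$ on $3D\mathbb B$, and let $\varepsilon\le t_0/(2\Lambda)$. Then for every $x\in S_\varepsilon$ there is $u\in T(x)$ with $|u|\le\Lambda\varepsilon$.

*Proof.* (i). The bound $e_F(t)\le D$ follows from (5). Fix $x\in\Omega\setminus S_0$, and put $\xi=P_{S_0}x$ and $v=t(x-\xi)/d(x)$. Since $v$ is normal to $S_0$ at $\xi$,

$$\langle v,z-\xi\rangle\le t\,d(z)\quad\forall z\in\mathbb R^n,\quad\text{with equality at }z=x.\tag{8}$$

Choose $x'\in T^{-1}(v)$. Then

$$G(x)\ge\langle F(x'),x-x'\rangle\ge\langle v,x-x'\rangle\ge t\,d(x)-t\,d(x').$$

Hence $d(x)-G(x)/t\le d(x')\le e_F(t)$.

(ii). It suffices to show that $|x|\le3D$. Suppose $x\ne0$, put $w=t_0x/|x|$, and choose $x'\in T^{-1}(w)$ and $g\in\partial\varphi(x')$. Then $|x'|\le D$ and $\varepsilon|g|\le t_0/2$. Monotonicity of $T+\varepsilon\partial\varphi$ gives

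$$\tfrac12t_0|x|\le\langle w+\varepsilon g,x\rangle\le\langle w+\varepsilon g,x'\rangle\le\tfrac32t_0D.\qquad\square$$

Our bounds are expressed through the function

$$M(t)=t\int_t^{t_0}\frac{\omega(s)}{s^2}\,ds+\frac{Dt}{t_0},\qquad0<t\le t_0.$$

Let $\tilde\omega$ equal $\omega$ on $(0,t_0]$ and $D$ on $(t_0,\infty)$. By Lemma 3(i), $\tilde\omega$ is nondecreasing. Since $M(t)=\int_1^\infty\tilde\omega(t\sigma)\sigma^{-2}\,d\sigma$, the function $M$ is nondecreasing and $M(t)\ge\omega(t)$.

### 2.2 Multipliers for Linear Regularizers

Minimizing $G-\langle v,\cdot\rangle$ over $\Omega$ is the same as minimizing $\Phi(x,u)-\langle v,x\rangle$ subject to $u=0$. We use a Lagrange multiplier for the constraint $u=0$. The multipliers in [4] belong to the constraint $G\le0$ and may fail to exist. The present ones always exist, by standard perturbation duality.

**Lemma 4 (existence of multipliers).** Let $v\in L^\perp$ with $0<t=|v|\le t_0$. There is a point $y_v\in\Omega$ such that

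$$\langle v,x\rangle+\langle u,y_v\rangle\le t\,\omega(t)+\Phi(x,u)\qquad\forall x,u\in\mathbb R^n.\tag{9}$$

Moreover,

$$\Phi(y_v,v)\le t\,\omega(t)\qquad\text{and}\qquad|y_v|\le3D.\tag{10}$$

*Proof.* The function $\pi(u)=\inf_x\{\Phi(x,u)-\langle v,x\rangle\}$ is convex. By (5) and (6), $\pi<+\infty$ on $t_0\mathbb B$. By (4) we have $\langle v,x\rangle\le t\,d(x)$, so $\pi(0)\ge-t\omega(t)>-\infty$.

A convex function that is finite at an interior point of its domain is proper and has a subgradient there [13, Theorems 7.2 and 23.4]. Take $y_v\in\partial\pi(0)$. Then

$$\Phi(x,u)-\langle v,x\rangle\ge\pi(u)\ge-t\omega(t)+\langle u,y_v\rangle,$$

which is (9). Together with (6) this yields

$$\langle u,y_v-x\rangle+\langle v,x\rangle\le t\,\omega(t)\qquad\text{whenever }u\in T(x).\tag{11}$$

We apply (11) three times.

- Take $x=P_\Omega y_v$ and $u=F(x)+k(y_v-x)$, and let $k\to+\infty$. This forces $y_v=x$, so $y_v\in\Omega$.
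- Take $u=F(x)$ and the supremum over $x\in\Omega$. This gives $\Phi(y_v,v)\le t\omega(t)$.
- If $y_v\ne0$, take $u=t_0y_v/|y_v|$ and $x\in T^{-1}(u)$. This gives $t_0|y_v|\le t\omega(t)+t_0D+tD\le3t_0D$. $\square$

We fix one such $y_v$ for each $v$, and put $y_0=0$. The next proof shows that $Qy_{-2v}$ is close to $-2Qy_v$, and then sums the discrepancies over dyadic scales.

**Proposition 5 (size of the multipliers).** If $v\in L^\perp$ and $0<|v|\le t_0$, then $|Qy_v|\le12\,M(|v|)$.

*Proof.* Put $t=|v|$. If $t>t_0/2$, then $|y_v|\le3D\le6M(t)$.

Suppose $t\le t_0/2$, and let $z=\frac23y_v+\frac13y_{-2v}$. Since $\frac23v+\frac13(-2v)=0$, convexity of $\Phi$ and (10) give

$$G(z)=\Phi(z,0)\le\tfrac23\,t\omega(t)+\tfrac13\cdot2t\,\omega(2t)\le\tfrac43\,t\,\omega(2t).$$

By (4), and (7) with $s=2t$, we get $|Qz|\le\frac53\omega(2t)$. As $y_v=\frac32z-\frac12y_{-2v}$,

$$|Qy_v|\le\tfrac12|Qy_{-2v}|+\tfrac52\,\omega(2t).\tag{12}$$

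Choose the integer $k\ge0$ with $t_0/4<2^kt\le t_0/2$. Apply (12) to the vectors $(-2)^jv$ for $0\le j<k$, and bound the last multiplier by $3D$. The result is

$$|Qy_v|\le3D\,2^{-k}+5\sum_{j=1}^k2^{-j}\omega(2^jt).$$

The first term is at most $12Dt/t_0$. Since $\omega$ is nondecreasing,

$$2^{-j}\omega(2^jt)\le2t\int_{2^jt}^{2^{j+1}t}\frac{\omega(s)}{s^2}\,ds.$$

So the second term is at most $10\,t\int_t^{t_0}\omega(s)s^{-2}\,ds$. $\square$

## 3. Error of the regularized VI: regularizing $G$

Up to a factor of two in its value and in its argument, the gap modulus is the worst-case error of (P$_\varepsilon$). The upper bound below follows the argument of [4] and [9].

**Proposition 6.**

(i) For $0<t<t_0$ we have $\omega(t)\le e_G(t)\le2\,\omega(2t)$.

(ii) If (1) holds, then $\omega(t)\le(t/\alpha)^{1/(\gamma-1)}$ for all $t>0$.

*Proof.* (i). Let $z$ minimize $G+t\varphi$ over $\Omega$, where $\varphi$ is convex and 1-Lipschitz. Comparing $z$ with $P_{S_0}z$ gives $G(z)\le t\,d(z)$. Then (7) with $s=2t$ gives $d(z)\le\frac12d(z)+\omega(2t)$, which proves the upper bound.

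For the lower bound, take $x$, $\xi$ and $v$ as in (8). By (7) and Lemma 3(i), $G\ge t_0(d-D)$ on $\Omega$. Since $|v|=t<t_0$ and $S_0$ is bounded, $G-\langle v,\cdot\rangle$ has a minimizer $z$ on $\Omega$. By (8),

$$t\,d(x)-G(x)=\langle v,x-\xi\rangle-G(x)\le\langle v,z-\xi\rangle-G(z)\le t\,d(z)\le t\,e_G(t).$$

(ii). The quantity $d(x)-G(x)/t$ is at most $d(x)$. By (1), it is negative if $d(x)>(t/\alpha)^{1/(\gamma-1)}$. $\square$

## 4. Error of the regularized VI: regularizing $F$

### 4.1 Error Bounds

**Theorem 7.** Let Assumption 1 hold. Let $x\notin S_0$ and $u\in T(x)$, with $|u|\le t\le t_0$. Then

$$d(x)\le27\,M(t)+6\,\omega\!\left(2t+\frac{2Dt}{\max\{r(x),d(x)\}}\right).\tag{13}$$

*Proof.* Write $d=d(x)$, $r=r(x)$ and $\xi=P_{S_0}x$. In each of two cases we average $(x,u)$ with other pairs so that the second components cancel.

*Case 1: $r<d$.* Note that $u\neq0$, because $x\notin S_0$. Put $\theta=|u|/t_0$, choose $x'\in T^{-1}(-u/\theta)$, and let $z=(x+\theta x')/(1+\theta)$. Convexity of $\Phi$, (5) and (6) give

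$$(1+\theta)G(z)\le\langle u,x-x'\rangle\le tD.$$

Also $|x-z|\le\theta D\le M(t)$. Using (7) with $s=2Dt/d$, we obtain

$$d\le d(z)+M(t)\le\tfrac12d+\omega(2Dt/d)+M(t).$$

This implies (13).

*Case 2: $r\ge d$.* Now $\xi$ is in the relative interior of $S_0$. Hence $x-\xi\in L^\perp$ and $|Qx|=d$.

Split $u=v+w$ with $v=Qu$ and $w\in L$. We claim that

$$|w|\le td/r.\tag{14}$$

This is trivial if $w=0$. Otherwise $r$ is finite and $\xi+rw/|w|\in S_0$. Monotonicity of $T$ gives $\langle u,\,x-\xi-rw/|w|\rangle\ge0$, so $r|w|\le\langle u,x-\xi\rangle\le td$.

Put $\theta=|w|/t_0\le1$. Choose $x'\in T^{-1}(-w/\theta)$ if $w\ne0$, and $x'=0$ otherwise. Let

$$z=\frac{x+y_{-v}+\theta x'}{2+\theta}.$$

Since $u-v-w=0$, convexity of $\Phi$ together with (6), (10) and (14) yields

$$
\begin{aligned}
(2+\theta)G(z)&\le\langle u,x\rangle+t\omega(t)-\langle w,x'\rangle\\
&=\langle v,Qx\rangle+\langle w,x-x'\rangle+t\omega(t)\\
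&\le td\,(1+D/r)+t\omega(t).
\end{aligned}
$$

Apply (7) with $s=2t(1+D/r)$. This gives

$$(2+\theta)\,d(z)\le\tfrac12d+\tfrac12\omega(t)+3\,\omega(s).$$

By (4) and Proposition 5,

$$
\begin{aligned}
d=|Qx|&\le(2+\theta)|Qz|+|Qy_{-v}|+\theta|x'|\\
&\le\tfrac12d+\tfrac12\omega(t)+3\,\omega(s)+12M(t)+Dt/t_0.
\end{aligned}
$$

Both $\omega(t)$ and $Dt/t_0$ are at most $M(t)$. Therefore $d\le27M(t)+6\omega(s)$. $\square$

**Corollary 8 (comparison of the two strategies).** Let Assumption 1 hold, with $\Omega$ compact and $S_0$ a singleton. Then (3) holds.

*Proof.* Here $t_0$ may be arbitrarily large with $D$ fixed. Proposition 6(i) and Lemma 3(i) give $\frac12e_G(t/2)\le\omega(t)\le e_F(t)$.

Put $I(t)=t\int_t^\infty\omega(s)s^{-2}\,ds$. Letting $t_0\to\infty$ in (13), with $r(x)=+\infty$, gives $e_F(t)\le27I(t)+6\omega(2t)$. Restricting the integral to $s\ge2t$ shows that $\omega(2t)\le2I(t)$. Hence $e_F(t)\le39I(t)$, and $\omega\le e_G$ completes the proof. $\square$

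For $0<t\le1/e$, define

$$\mu_\gamma(t)=\begin{cases}t,&1<\gamma<2,\\ t\log(1/t),&\gamma=2,\\ t^{1/(\gamma-1)},&\gamma>2.\end{cases}$$

We use the conventions $\varepsilon/0=+\infty$ and $\varepsilon/\infty=0$.

**Corollary 9 (weakly sharp problems).** Let Assumption 1 and (1) hold, and let $\varphi:\mathbb R^n\to\mathbb R$ be convex. There are $C,\bar\varepsilon>0$ such that, for all $\varepsilon\le\bar\varepsilon$ and all $x_\varepsilon\in S_\varepsilon$,

$$d(x_\varepsilon)\le C\left[\mu_\gamma(\varepsilon)+\min\left\{\varepsilon^{1/\gamma},\ \Big(\frac{\varepsilon}{r(x_\varepsilon)}\Big)^{1/(\gamma-1)}\right\}\right].\tag{15}$$

The constants depend on $\varphi$ only through the bound $\Lambda$ of Lemma 3(ii). In particular, as $\varepsilon\to0$:

(i) $d(x_\varepsilon)=O(\varepsilon^{1/\gamma})$ in all cases.

(ii) $d(x_\varepsilon)=O(\mu_\gamma(\varepsilon))$ if $S_0$ is a singleton, or if $x_\varepsilon$ converges to a relative interior point of $S_0$.

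*Proof.* Put $q=1/(\gamma-1)$. By Proposition 6(ii), $\omega(s)\le(s/\alpha)^q$. Integration gives $M(t)=O(\mu_\gamma(t))$. Also $t^q\le\mu_\gamma(t)$ for $t\le1/e$.

Write $d=d(x_\varepsilon)$ and $r=r(x_\varepsilon)$. We may assume that $d>0$. By Lemma 3(ii), Theorem 7 applies with $t=\Lambda\varepsilon$. So there is $C\ge1$ such that, for small $\varepsilon$,

$$d\le C\mu_\gamma(\varepsilon)+C\big(\varepsilon/\max\{r,d\}\big)^q.$$

The last term is at most $C(\varepsilon/r)^q$. Moreover, either $d\le\varepsilon^{1/\gamma}$, or the last term is at most $C\varepsilon^{(1-1/\gamma)q}=C\varepsilon^{1/\gamma}$. This proves (15).

Part (i) follows because $\mu_\gamma(\varepsilon)=O(\varepsilon^{1/\gamma})$. In part (ii) the depth stays bounded away from zero, so the minimum in (15) is $O(\varepsilon^q)$. $\square$

The regularizer need not be differentiable. In particular, the corollary covers the direct $\ell^1$ regularization that is tested numerically in [4, Section 5].

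### 4.2 The Direction of the Error

Suppose the solution is unique. Up to terms of the size of the dual gap error, the error caused by a perturbation $u$ is then orthogonal to $u$ and odd in $u$. This explains why rotations appear in the examples of Section 5.

**Proposition 10.** Let Assumption 1 hold with $S_0=\{0\}$. Let $u\in T(x)$, where $|u|\le t$ and $0<t\le t_0/2$.

(i) $0\le\langle u,x\rangle\le5t\,\omega(2t)$.

(ii) If $-u\in T(x')$, then $|x+x'|\le7\,\omega(2t)$.

*Proof.* (i). The first inequality is monotonicity. For the second we may assume that $u\ne0$. Put $v=2u$, $y_\pm=y_{\pm v}$ and $\kappa=2t\,\omega(2t)$.

Inequality (9) at the pair $(y_-,-v)$, together with (10), gives

$$\langle v,y_-\rangle-\langle v,y_+\rangle\le2\kappa.$$

The midpoint $z=\frac12(y_++y_-)$ satisfies $G(z)\le\kappa$, by (10) and convexity of $\Phi$. So (7) gives $2t|z|\le2\kappa$, and therefore

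$$-\langle v,y_-\rangle-\langle v,y_+\rangle\le4\kappa.$$

Adding these inequalities gives $-\langle u,y_+\rangle\le\frac32\kappa$. Finally, (9) at $(x,u)$ gives $2\langle u,x\rangle+\langle u,y_+\rangle\le\kappa+\langle u,x\rangle$. Hence $\langle u,x\rangle\le\frac52\kappa$.

(ii). By part (i), (6) and convexity of $\Phi$, we have $G(\frac12(x+x'))\le5t\omega(2t)$. Now apply (7) with $s=2t$. $\square$

Under (1), part (i) gives $\langle u,x\rangle\le C|u|^{\gamma/(\gamma-1)}$ for small $u$. This is an analogue of the Łojasiewicz inequality, which for convex functions is equivalent to growth of order $\gamma$ [2].

## 5. Sharpness of the Bounds and Conclusion

In all the examples $\Omega$ is compact, so $F$ is coercive in the sense of [4]. We use the Tikhonov regularizers $\varphi_p(x)=\frac12|x-p|^2$. By strong monotonicity, (GVI$_\varepsilon$) then has exactly one solution $x_\varepsilon$. For fixed $p$, every cluster point of $x_\varepsilon$ as $\varepsilon\to0$ solves (VI), by continuity.

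### 5.1 Unique Solutions

Identify $\mathbb R^2$ with $\mathbb C$. If $\Omega$ is a disc centred at $0$ and $S_0=\{0\}$, then $x_\varepsilon\to0$. So $x_\varepsilon$ is an interior point for small $\varepsilon$, and

$$|F(x_\varepsilon)|=\varepsilon|p-x_\varepsilon|=(|p|+o(1))\,\varepsilon.\tag{16}$$

**Example 11.** For each $\gamma>1$ we give a Lipschitz monotone mapping $F_\gamma$ on the unit disc with

$$G(x)\ge(|x|/2)^\gamma,\qquad S_0=\{0\}.$$

In each case $|x|$ is determined by $t=|F_\gamma(x)|$, and $t$ takes every value in $[0,1]$.

- *The case $1<\gamma<2$.* Let $F_\gamma(x)=ix$. Then $G(x)=|x|$ and $|x|=t$.
- *The case $\gamma>2$.* Let $F_\gamma(x)=|x|^{\gamma-2}x$. The choice $y=x/2$ gives $G(x)\ge(|x|/2)^\gamma$, and $|x|=t^{1/(\gamma-1)}$.
- *The case $\gamma=2$.* Let $F_2$ be the inverse of
$$A(v)=(1+i\log|v|)\,v,\qquad A(0)=0.$$
Then $G(x)=|x|^2/4$ and $|x|=t\sqrt{1+\log^2t}$.

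We verify the third case. For $v\ne0$ and $h\in\mathbb R^2$,

$$\langle DA(v)h,h\rangle=|h|^2+\frac{\langle v,h\rangle\langle iv,h\rangle}{|v|^2}\ge\tfrac12|h|^2.$$

Integrating along segments that avoid $0$, and then using continuity, we get

$$\langle A(v)-A(v'),v-v'\rangle\ge\tfrac12|v-v'|^2\qquad\forall v,v'.$$

The mapping $A$ commutes with rotations, and $t\sqrt{1+\log^2t}$ increases from $0$ to $1$ on $(0,1]$. So $A$ is a bijection of the unit disc, and its inverse $F_2$ is monotone and 2-Lipschitz. Substituting $y=A(v)$ and using $\langle v,A(v)\rangle=|v|^2$ gives

$$G(x)=\max_{|v|\le1}\{\langle v,x\rangle-|v|^2\}=|x|^2/4.$$

In all three cases, (16) with $|p|=1$ gives $|x_\varepsilon|/\mu_\gamma(\varepsilon)\to1$. Thus Corollary 9(ii) is sharp for every $\gamma>1$. $\square$

**Remark 12.** The mapping $F_2$ has the same dual gap function on the disc as the identity. The two mappings therefore give the same problem (P$_\varepsilon$) for every regularizer. Their direct Tikhonov errors nevertheless differ by the factor $\log(1/\varepsilon)$.

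The logarithm cannot occur for semialgebraic data. If the solution is unique and $\gamma=2$, Theorem 7 gives $e_F(t)=O(t\log(1/t))$. When $F$ and $\Omega$ are semialgebraic, so is $e_F$. Near $0$ it is then either zero or asymptotic to a multiple of a power of $t$, and hence $e_F(t)=O(t)$.

We next show that the integral in (3) is needed at every rate. The construction superposes the solution mappings of rotations of the disc with different speeds.

**Theorem 13.** Let $\eta:(0,\infty)\to(0,\infty)$ be continuous, bounded and nondecreasing, with $\eta(0+)=0$. Put $\hat\eta(t)=t\int_t^\infty\eta(s)s^{-2}\,ds$. There are a closed disc $\Omega\subset\mathbb R^2$, a continuous strictly monotone $F$ with $S_0=\{0\}$, and $c>0$ such that the following hold for all sufficiently small $t$ and $\varepsilon$.

(i) $\frac12\eta(t/2)\le e_G(t)\le2\,\eta(2t)$.

(ii) $e_F(t)\ge\hat\eta(t)/\sqrt2$. For the fixed regularizer $\varphi_p$ with $|p|=2$, also $|x_\varepsilon|\ge\hat\eta(\varepsilon)/\sqrt2$.

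(iii) $e_F(t)\ge c\,t\int_t^\infty e_G(s)s^{-2}\,ds$.

*Proof.* For $s>0$ and $v\in\mathbb C$, put

$$m_s(v)=\sqrt{\max\{|v|^2-s^2,0\}},\qquad A_s(v)=\frac{v}{m_s(v)+is},\qquad A(v)=\int_0^\infty A_s(v)\,d\eta(s).$$

We have $|A_s(v)|=\min\{1,|v|/s\}$. Hence $A$ is continuous, by dominated convergence. It commutes with rotations, and $A(0)=0$.

We first show that $A$ is strictly monotone. Let $v\ne v'$ with $|v|\ge|v'|$. Write $z=A_s(v)$ and $m=m_s(v)$, and define $z'$ and $m'$ likewise. Then $v=isz+mz$, and $m>0$ only if $|z|=1$. The same holds for the primed quantities. Therefore

$$\langle v-v',z-z'\rangle=m\langle z,z-z'\rangle+m'\langle z',z'-z\rangle\ge\tfrac12(m+m')|z-z'|^2.$$

For $s<|v|$, the right side is positive unless $z=z'$. In that event $v-v'=(m-m')z$ with $|z|=1$, and so

$$s=\langle v,iz\rangle=\frac{|\langle v,i(v-v')\rangle|}{|v-v'|}.$$

This happens for at most one $s$. The measure $d\eta$ has no atoms and gives positive mass to $(0,|v|)$. Thus $\langle v-v',A(v)-A(v')\rangle>0$.

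Let $\rho(t)$ be the common value of $|A(v)|$ on the circle $|v|=t$. Since $A$ is injective and commutes with rotations, $\rho$ is injective. It is also continuous with $\rho(0)=0$, so it is strictly increasing. Hence $A$ is a homeomorphism of $\mathbb B$ onto $\Omega=\rho(1)\mathbb B$. Let $F$ be its inverse. Then $F$ is continuous and strictly monotone with $F(0)=0$, so $S_0=\{0\}$.

(i). For $|v|=\tau$, put

$$h(\tau)=\langle v,A(v)\rangle=\int_0^\tau\sqrt{\tau^2-s^2}\,d\eta(s).$$

Then $G(x)=\max_{0\le\tau\le1}\{\tau|x|-h(\tau)\}$. With $\eta(0)=0$, we also have

$$(\tau-\sigma)\,\eta(\sigma)\le h(\tau)\le\tau\,\eta(\tau)\qquad\forall\sigma>0,\ \tau\ge0.$$

The upper bound on $h$ gives $G(x)\ge t|x|-t\eta(t)$ for $t\le1$, so $\omega(t)\le\eta(t)$. For small $t$, choose $x\in\Omega$ with $|x|=\eta(t/2)$. The lower bound on $h$ with $\sigma=t/2$ gives $G(x)\le\frac t2\eta(t/2)$, so $\omega(t)\ge\frac12\eta(t/2)$. Now apply Proposition 6(i).

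(ii). For $|v|=t>0$, the numbers $A_s(v)/v$ all lie in the closed fourth quadrant. On that quadrant, $|\zeta|\le\operatorname{Re}\zeta-\operatorname{Im}\zeta\le\sqrt2\,|\zeta|$. Consequently

$$\sqrt2\,\rho(t)\ge\int_0^\infty\min\{1,t/s\}\,d\eta(s)=\hat\eta(t).$$

The equality is Fubini's theorem, applied to $\min\{1,t/s\}=t\int_{\max\{t,s\}}^\infty\sigma^{-2}\,d\sigma$.

Since $F(A(v))=v$ on $\mathbb B$, we have $e_F(t)\ge\rho(t)$ for $t\le1$. If $|p|=2$, then (16) gives $|F(x_\varepsilon)|\ge\varepsilon$ for small $\varepsilon$. Hence $|x_\varepsilon|\ge\rho(\varepsilon)$.

(iii). The function $e_G$ is bounded, and $\eta$ is positive and nondecreasing. So part (i) gives a constant $C$ with $e_G(s)\le C\eta(2s)$ for all $s>0$. It follows that $t\int_t^\infty e_G(s)s^{-2}\,ds\le2C\hat\eta(t)$, and part (ii) completes the proof. $\square$

This gives an exact criterion for a linear error bound. Let $\eta$ be as in Theorem 13, and consider all uniquely solvable problems on compact sets with $e_G\le\eta$ near $0$. They all satisfy $e_F(t)=O(t)$ if and only if

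$$\int_0^1\frac{\eta(s)}{s^2}\,ds<\infty.$$

Sufficiency follows from (3). For necessity, apply Theorem 13 to $s\mapsto\frac12\eta(s/2)$.

### 5.2 Near the Relative Boundary of the Solution Set

**Example 14.** For $\gamma>1$, let

$$\Omega=\{(a,b,\lambda)\in\mathbb R^3\mid |a|^\gamma\le b\le1,\ 0\le\lambda\le1\},\qquad F(a,b,\lambda)=(0,\lambda,-b).$$

The mapping $F$ is linear and skew-symmetric. On $\Omega$,

$$G(a,b,\lambda)=\max_{(a',b',\lambda')\in\Omega}(\lambda'b-b'\lambda)=b.$$

So $S_0=\{(0,0)\}\times[0,1]$. Since $d(a,b,\lambda)\le|a|+b\le2b^{1/\gamma}$, condition (1) holds with $\alpha=2^{-\gamma}$.

We claim that, for $p=(1,0,-1)$ and all small $\varepsilon$,

$$d(x_\varepsilon)\ge\varepsilon^{1/\gamma}.$$

For $a\in[\varepsilon^{1/\gamma},(2\varepsilon)^{1/\gamma}]$, put

$$b=a^\gamma,\qquad\lambda=b/\varepsilon-1\in[0,1],\qquad\nu=\lambda+\varepsilon b\ge0.$$

The vector $n(a)=(\gamma a^{\gamma-1},-1,0)$ is normal to $\Omega$ at $x=(a,b,\lambda)$, and

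$$F(x)+\varepsilon(x-p)+\nu\,n(a)=\big(\nu\gamma a^{\gamma-1}-\varepsilon(1-a),\ 0,\ 0\big).$$

At the left endpoint of the interval, $\nu=\varepsilon^2$ and the first coordinate is negative for small $\varepsilon$. At the right endpoint, $\nu\ge1$ and $a^{\gamma-1}\ge2\varepsilon$, so the first coordinate is positive. It therefore vanishes for some $a$ in the interval. The corresponding point is $x_\varepsilon$, and $d(x_\varepsilon)\ge a\ge\varepsilon^{1/\gamma}$.

Thus Corollary 9(i) is sharp, even for linear $F$. $\square$

A product of the two examples attains the whole of (15). To reach every depth, we now let the centre of the regularizer vary in a bounded set. The constants in (15) are uniform over such a family.

**Theorem 15.** For each $\gamma>1$ there are a compact convex set $\Omega\subset\mathbb R^5$ and a Lipschitz monotone mapping $F$ with the following properties.

(i) $S_0$ is a segment of length one and is weakly sharp of order $\gamma$.

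(ii) For every $\varepsilon\in(0,1/e]$ and $r\in[0,\frac12]$ there is $p$ with $|p|\le\gamma+4$ such that the solution $x_\varepsilon$ for the regularizer $\varphi_p$ has depth $r$ and satisfies

$$d(x_\varepsilon)\ge\frac12\left[\mu_\gamma(\varepsilon)+\min\left\{\varepsilon^{1/\gamma},\ (\varepsilon/r)^{1/(\gamma-1)}\right\}\right].$$

*Proof.* Take the Cartesian product of the problems in Examples 11 and 14.

(i). The solution set is the product of the two solution sets, and the dual gap functions add. Let $d_1$ and $d_2$ be the distances to the solution sets of the factors. Then

$$G\ge2^{-\gamma}(d_1^\gamma+d_2^\gamma)\ge4^{-\gamma}d^\gamma.$$

(ii). Choose $z$ in the unit disc with $|F_\gamma(z)|=\varepsilon$. By Example 11, $|z|\ge\mu_\gamma(\varepsilon)$. Let $a$ be the minimum in the statement, and put $x=(z,a,a^\gamma,r)$. Then $|x|\le2$, the depth of $x$ is $r$, and $d(x)\ge\max\{|z|,a\}$.

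Adding the normal vector $(0,r\,n(a))$ to $F(x)$ shows that

$$u=\big(F_\gamma(z),\ \gamma ra^{\gamma-1},\ 0,\ -a^\gamma\big)\in T(x).$$

Since $ra^{\gamma-1}\le\varepsilon$ and $a^\gamma\le\varepsilon$, we have $|u|\le(\gamma+2)\varepsilon$. Put $p=x+u/\varepsilon$. Then $|p|\le\gamma+4$ and $0\in T(x)+\varepsilon(x-p)$, so $x=x_\varepsilon$. $\square$

### 5.3 Conclusion

Under weak sharpness of order $\gamma$, the direct regularization can fall behind the dual gap regularization for two reasons, which correspond to the two terms of (15). The first is rotation, which can accumulate over scales without changing $G$. It limits the guaranteed rate to $\varepsilon$ when $\gamma<2$, costs a logarithm when $\gamma=2$, and costs only a constant when $\gamma>2$. The second is proximity to the relative boundary of $S_0$, which can lower the exponent to $1/\gamma$. By Theorem 15, neither term can be improved by more than a constant factor. We have not determined the best constant in (3).
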